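# A Short Proof that FastMap Need Not Be Contractive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Similarity queries are often answered by embedding the data in a vector space and searching there. No answer is lost if the embedding is *contractive*, that is, if it increases no distance. Hjaltason and Samet showed that on non-Euclidean metric spaces each of the two formulas defining FastMap can destroy this property. We give a shorter proof, using a trapezoid and a rectangle in the City Block plane. It applies to every Minkowski metric in the embedding space, and the rectangle shows that two iterations on four objects can increase a distance by an arbitrarily large factor. For a Euclidean embedding space we also prove two stronger forms of the theorem. Either failure can be postponed by any number of iterations, and contractiveness fails on *every* finite non-Euclidean space if FastMap is run until no pivot pair remains.

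## 1 Introduction

In databases of images, documents or biological sequences, comparing two objects can be costly. A standard remedy is to map the finite metric space $(S,d)$ of objects into $\mathbf{R}^k$ by a function $F$, and to discard candidates using a cheap distance $d'$ between their images. This is safe when $F$ is *contractive*:

$$d'(F(a),F(b))\le d(a,b)\qquad\text{for all } a,b\in S.$$

Throughout, $d'$ is a Minkowski metric $L_p$ with $1\le p\le\infty$, and $d_E$ denotes the case $p=2$. We call $(S,d)$ *Euclidean* if it is isometric to a subset of a Euclidean space.

### 1.1 Earlier Work

FastMap was introduced by Faloutsos and Lin [4]. It alternates between computing a coordinate and projecting the distances. Hjaltason and Samet [5, Theorem 1] proved that either step can make the embedding of a non-Euclidean space non-contractive. Their work also has a journal version [6]; our numbering and comparisons refer only to the report [5].

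Their proof has three parts. One distance matrix shows that a coordinate can stretch a pair. A second shows, by numerical evaluation of square roots, that the projected distance can violate the triangle inequality. A chain of algebraic equivalences then turns such a violation into a stretched pair [5, Lemmas 3–5].

Later work interprets FastMap through the Nyström approximation [8] and through Householder reflections [7], and gives a contractive $L_1$ variant with different formulas [2]. Connor et al. [3] show that projection based on two pivots gives lower bounds on distances when every four objects form a Euclidean space. They note that the City Block metric lacks this property. We know of no earlier proof of the two-part theorem that is shorter than the one in [5].

### 1.2 Approach

Our main simplification is to choose a space in which every object lies between the two pivots. The first coordinate is then just the distance from a pivot, and all projected distances but one are zero. Both the broken triangle inequality and the resulting stretched pair can be read off directly, so no lemma is needed to connect them. The space itself is classical: it is one of Menger's pseudo-linear quadruples (see [1]).

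Our other example follows the design of [5, Lemma 3], with two nearby objects on a detour between the pivots. The saving there is modest. Since we give points of the City Block plane, no triangle inequalities have to be checked.

### 1.3 Outline

Section 2 defines FastMap. Sections 3.1 and 3.2 prove the theorem of Hjaltason and Samet. Sections 3.3 and 3.4 prove the two stronger forms, and Section 4 concludes. No proof relies on a result from the cited papers.

## 2 FastMap

This section gives the two formulas (Section 2.1) and the rule for choosing pivots (Section 2.2).

### 2.1 Coordinates and Projected Distances

We keep the squared distances in a symmetric matrix with zero diagonal, beginning with $D_1(a,b)=d(a,b)^2$. Iteration $i$ chooses *pivots* $r,s$ with $D_i(r,s)>0$, sets $\ell=\sqrt{D_i(r,s)}$, and computes

$$x^i_o=\frac{D_i(r,o)+\ell^2-D_i(s,o)}{2\ell}, \tag{1}$$

$$D_{i+1}(a,b)=D_i(a,b)-(x^i_a-x^i_b)^2. \tag{2}$$

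These are Equations 6 and 7 of [5] when $i=1$, and Equations 8 and 9 in general. The first *projected distance* is $d_H=\sqrt{D_2}$. Note that $x^i_r=0$ and $x^i_s=\ell$. Exchanging the pivots replaces $x^i$ by $\ell-x^i$, so their order does not matter.

The embedding after $k$ iterations is $F_k(o)=(x^1_o,\dots,x^k_o)$. Summing Equation 2 gives

$$D_{k+1}(a,b)=d(a,b)^2-d_E(F_k(a),F_k(b))^2. \tag{3}$$

Thus $F_k$ is contractive for $d_E$ exactly when $D_{k+1}$ has no negative entry.

### 2.2 Choosing Pivot Objects

The usual search starts at any object and moves, at least twice, to an object farthest from the current one according to $D_i$. The last two objects are the pivots. If their entry in $D_i$ is not positive, the search is restarted elsewhere. We call pivots obtained in this way *standard*. An exact farthest pair, when its entry is positive, is a special case. If $D_i$ has no positive entry, FastMap stops.

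## 3 Contractive Property

We first recall the Euclidean case (Section 3.1) and then exhibit the two failures (Section 3.2). Later iterations (Section 3.3) and arbitrary non-Euclidean spaces (Section 3.4) follow.

### 3.1 Contractiveness of FastMap

Suppose that $S$ lies in a Euclidean space, and let $e=(s-r)/\ell$. Equation 1 reads $x^1_o=\langle o-r,e\rangle$, so $D_2$ holds the squared distances between the orthogonal projections of the objects onto $e^\perp$. By induction no $D_i$ has a negative entry, and every $F_k$ is contractive for $d_E$. We use this well-known fact only to certify that our examples are not Euclidean.

### 3.2 Non-Contractiveness of FastMap

In both lemmas, $d$ is the City Block ($L_1$) metric of the plane, the pivots are standard, and $d'$ is any Minkowski metric. Such a $d'$ is at least the absolute difference in any one coordinate.

**Lemma 1** *On the trapezoid $r=(0,0)$, $u=(2,1)$, $v=(3,1)$, $s=(5,0)$, the embedding $F_1$ is not contractive.*

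**Proof** The farthest object from $r$ or $u$ is $s$, and the farthest from $s$ or $v$ is $r$. Hence the pivots are $r,s$, and

$$x^1_v-x^1_u=\frac{(4^2-3^2)-(3^2-4^2)}{2\cdot5}=\frac75>1=d(u,v).\qquad\blacksquare$$

**Lemma 2** *Let $t>1$. On the rectangle $r=(0,0)$, $u=(0,1)$, $v=(t^2,0)$, $s=(t^2,1)$, the embedding $F_1$ is contractive, $d_H$ is real but violates the triangle inequality, and $F_2$ increases some distance by a factor of at least $t$.*

**Proof** The pivots are opposite corners, by symmetry $r$ and $s$. Every corner $o$ satisfies $d(s,o)=\ell-d(r,o)$, so Equation 1 gives $x^1_o=d(r,o)$. Thus $F_1$ preserves every distance from $r$ or $s$, and $d_H$ vanishes on all pairs except

$$d_H(u,v)=\sqrt{(t^2+1)^2-(t^2-1)^2}=2t.$$

Hence $F_1$ is contractive and $d_H(u,v)>0=d_H(u,r)+d_H(r,v)$. The next pivots must be $u,v$, and Equation 1 puts $r$ halfway between them. So the second coordinates of $r$ and $u$ differ by $t$, whereas $d(r,u)=1$. ∎

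For example, when $t=2$ the images of $r,u,v,s$ are $(0,2)$, $(1,0)$, $(4,4)$, $(5,2)$.

The failure in Lemma 2 is due to Equation 2. The projected distance asks for $u$ and $v$ to be $2t$ apart and for $r$ to coincide with both, and no coordinate can meet these demands.

By Section 3.1, neither space is Euclidean. The two lemmas therefore give the theorem of Hjaltason and Samet.

**Theorem 1** *On finite non-Euclidean metric spaces, each of Equations 1 and 2 can cause the contractive property to fail. Specifically, there are two such spaces, of four objects each, for which the following hold with standard pivots and any Minkowski metric $d'$.*

*(a) On the first, Equation 1, applied to the metric itself, yields a non-contractive $F_1$.*

*(b) On the second, $F_1$ is contractive, but Equation 2 yields a real projected distance that violates the triangle inequality, and the resulting $F_2$ is not contractive.* ∎

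Further iterations cannot repair either failure, since appending coordinates never decreases a Minkowski distance. Neither can the heuristic of Wang et al. [9], described in [5, Section 5.8]. It changes the computation only after some $D_i$ has a negative entry, and in both examples the offending coordinate has been computed by then.

### 3.3 Subsequent Iterations

The theorem in [5] also mentions the general forms of the two equations. Theorem 1 already provides instances of these. The next lemma shows that the failures are not tied to the opening iterations.

**Lemma 3** *Any nonempty finite metric space $S$ can be extended by two objects so that, with standard pivots, the first coordinate is constant on $S$ and $D_2$ is the matrix of squared distances of $S$ with one object listed three times.*

**Proof** Give $S\times\mathbf{R}$ the product metric $\sqrt{d(a,b)^2+(h-h')^2}$. Fix $z\in S$ and $M>\operatorname{diam}S$, and add the objects $(z,-M)$ and $(z,M)$ to $S\times\{0\}$. A farthest object from an old one is new, and the farthest object from a new one is the other new one. So the new objects are the pivots. Equation 1 assigns $h+M$ to $(a,h)$, and Equation 2 leaves $D_2((a,h),(b,h'))=d(a,b)^2$. ∎

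Copies of an object always receive equal coordinates, so the remaining iterations reproduce a run on $S$. Applying the lemma $m$ times to either example, and using Equation 3, gives the following.

**Corollary 1** *Let $d'=d_E$ and $m\ge0$. With standard pivots, each failure in Theorem 1 occurs exactly $m$ iterations later on some space of $2m+4$ objects, all earlier embeddings being contractive.* ∎

### 3.4 Arbitrary Non-Euclidean Spaces

The theorem in [5] is proved by examples, but its hypothesis names an arbitrary non-Euclidean space. The first coordinate need not fail on every such space, as Lemma 2 shows. We now show that a complete run always does.

The idea of counting classes of indistinguishable objects comes from [5, Section 6.2.4], where it is used to study distance preservation. Theorem 2 is implicit in that discussion. What we add is a one-line identity in place of the fourth-degree expansions in [5, Lemma 8].

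**Lemma 4** *For any choice of pivots, $D_{i+1}$ has fewer distinct rows than $D_i$.*

**Proof** Objects with equal rows receive equal coordinates, so their rows remain equal. The rows of the pivots differ in $D_i$, since $D_i(r,s)>0=D_i(s,s)$. They agree in $D_{i+1}$, since for every $o$, by Equations 2 and 1,

$$D_{i+1}(r,o)-D_{i+1}(s,o)=D_i(r,o)-D_i(s,o)+\ell^2-2\ell x^i_o=0.\qquad\blacksquare$$

**Theorem 2** *Let $(S,d)$ be a non-Euclidean metric space of $N$ objects. Run FastMap, with any choice of pivots, until no pivot pair remains. Then it stops after $k\le N-1$ iterations, and $F_k$ is not contractive for $d_E$.*

**Proof** Lemma 4 gives $k\le N-1$. Since no pivot pair remains, $D_{k+1}$ has no positive entry. It is not the zero matrix, for then $F_k$ would be an isometry by Equation 3. So it has a negative entry. ∎

## 4 Concluding Remarks

Both ways in which FastMap loses contractiveness can be seen on four points of the City Block plane. Four is the minimum when $d'=d_E$, because every metric space of three objects is Euclidean.

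The rectangle also shows that no fixed rescaling of $d'$ makes $F_2$ contractive on all four-object spaces, even when the pivots are exact farthest pairs. The possibility of arbitrarily large expansion was pointed out in [5, Section 6.2.3] and explored there by numerical optimization. Lemma 2 supplies an explicit family. It is consistent with the upper bound in [5, Lemma 7], which assumes bounded ratios between distances. We have not determined the sharp bound under that assumption.

## References

[1] L. M. Blumenthal. *Theory and Applications of Distance Geometry.* Clarendon Press, Oxford, 1953.

[2] L. Cohen, T. Uras, S. Jahangiri, A. Arunasalam, S. Koenig, and T. K. S. Kumar. The FastMap algorithm for shortest path computations. arXiv:1706.02792, 2017.

[3] R. Connor, L. Vadicamo, F. A. Cardillo, and F. Rabitti. Supermetric search. arXiv:1707.08361, 2017.

[4] C. Faloutsos and K. Lin. FastMap: A fast algorithm for indexing, data-mining and visualization of traditional and multimedia datasets. In *Proceedings of the ACM SIGMOD Conference*, pages 163–174, 1995.

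[5] G. R. Hjaltason and H. Samet. Contractive embedding methods for similarity searching in metric spaces. Technical Report CS-TR-4102, University of Maryland, January 2000.

[6] G. R. Hjaltason and H. Samet. Properties of embedding methods for similarity searching in metric spaces. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(5):530–549, 2003.

[7] G. Ostrouchov. A matrix computation view of the FastMap and RobustMap dimension reduction algorithms. *SIAM Journal on Matrix Analysis and Applications*, 31(3), 2010.

[8] J. C. Platt. FastMap, MetricMap, and Landmark MDS are all Nyström algorithms. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, pages 261–268, 2005.

[9] J. T.-L. Wang, X. Wang, K.-I. Lin, D. Shasha, B. A. Shapiro, and K. Zhang. Evaluating a class of distance-mapping algorithms for data mining and clustering. In *Proceedings of the ACM SIGKDD Conference*, pages 307–311, 1999.
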